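# Predicting the Convergence Rate of Shallow ReLU Networks on Orthogonal Data: A Label-Dependent Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network with logarithmically many neurons can fit $n$ orthogonal inputs by gradient flow, but the speed at which it does so has remained open. Dana, Pillaud-Vivien and Bach (2025) placed the asymptotic exponential rate between the orders $1/n$ and $\sqrt{p/n}$ at width $p$, and conjectured that it equals $C/\sqrt n$. We settle this conjecture for large $n$. Our answer echoes an observation of Wang et al. (2026) on plasticity: a kernel of high rank does not help when the labels put the residual in a direction where the kernel is weak. We first show that gradient flow reaches such checkpoints by itself. Flipping one label lowers the rate from order $1/\sqrt n$ to order $1/n$, while the tangent kernel keeps effective rank $(1-o(1))n$. We then give a label-dependent formula for the rate that can be evaluated at initialization. The conjectured order holds whenever the sign classes have linear size and $p\ge(2+\varepsilon)\log_2 n$, and the constant $2$ is optimal. For initializations with a density, the formula is exact up to a factor $1+o(1)$. For orthonormal inputs, balanced $\pm1$ labels and $p\gg\log n$, it gives the rate $(1+o(1))/\sqrt n$.

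## 1 Introduction

In the lazy regime, the convergence rate of a neural network can be read from its initial tangent kernel (Arora et al., 2019; Chizat et al., 2019). When the network learns features, the rate depends on a kernel that training itself produces. Orthogonal inputs are a standard testbed for this question (Boursier et al., 2022; Dana et al., 2025; Town et al., 2026), and even there the rate from a random initialization of unit scale has not been determined.

Dana et al. (2025) prove that a network of width $p\gtrsim\log n$ fits $n$ orthogonal inputs. They bound the asymptotic exponential rate below by $c/n$ and above by $C\sqrt{p/n}$. They also design initializations that realize every order between $1/n$ and $1/\sqrt n$. Supported by experiments, their Conjecture 1 states that a random initialization gives the rate $C_2/\sqrt n$ with high probability once $p\ge C_1\log n$.

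The quantity in this conjecture also appears in continual learning. Up to scaling, it is the long-run value of what Wang et al. (2026) call *gradient strength*, the squared gradient norm divided by the loss. For the same architecture on orthonormal inputs, they build checkpoints whose tangent kernel has nearly full rank and whose gradient strength is zero. In their regression example, the residual sits on two inputs that no neuron covers. Our approach to the conjecture has a similar focus: for each input, measure how much of the network can act on it with the sign of its label, and look at the worst input.

We show that this measurement determines the rate. There are three contributions.

1. We prove that the rate cannot be predicted without the labels. Two label vectors that differ in one sign have rates a factor of order $\sqrt n$ apart, although both limiting kernels have nearly maximal effective rank.
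2. We define a predicted rate from the *label strength* of each class and the *coverage* of each input. It bounds the true rate from below at every width above a sharp threshold. It is asymptotically exact when the initialization has a density.
3. We resolve the conjecture. Its order is correct when the sign classes have linear size, as they do for i.i.d. labels. We compute its constant, which does not depend on the initialization when $p\gg\log n$ and depends on $p/\log n$ at logarithmic width.

## 2 Preliminaries and Problem Setup

We use the model of Dana et al. (2025):
$$
f_\theta(x)=\frac1p\sum_{j=1}^p a_j(w_j^\top x)_+,\qquad r_i=y_i-f_\theta(x_i),\qquad L=\frac{\|r\|_2^2}{2n},\qquad \frac{d\theta}{dt}=-p\nabla L .
$$
As in their work, a preactivation that is or becomes nonpositive stays frozen. We then say that its gate is *closed*. Between the finitely many closing times, the flow solves a polynomial differential equation.

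**Assumption 2.1 (data).** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are pairwise orthogonal, and $\|x_i\|_2,|y_i|\in[1/\Gamma,\Gamma]$ for a constant $\Gamma$.

**Assumption 2.2 (initialization).** We have $a_j(0)=\sigma_j\xi_j$ and $w_j(0)=\xi_j'\hat w_j$. The signs $\sigma_j$ and unit vectors $\hat w_j$ are uniform. The pairs $(\xi_j,\xi_j')$ follow a fixed law with $0<\xi'\le\xi$ and $\mathbb E\xi^2<\infty$. The signs, unit vectors and pairs are all independent.

Both assumptions hold throughout. We fix $\varepsilon>0$. Constants $c,C$ depend only on $\Gamma$, $\varepsilon$ and the law of $(\xi,\xi')$. Limits and the phrase "with high probability" refer to $n\to\infty$ along any admissible sequence of dimensions, widths and datasets.

**Rate target.** The local Polyak–Łojasiewicz curvature and the asymptotic rate are
$$
\mu(t)=p\,\frac{\|\nabla L\|_2^2}{L}=-\frac{d}{dt}\log L,\qquad \bar\mu=\lim_{t\to\infty}\frac1t\int_0^t\mu .
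$$
Thus $\mu/p$ is the gradient strength of Wang et al. (2026), and $\bar\mu$ is the quantity in the conjecture.

**Reduced dynamics.** Set $s=t/n$ and write a prime for $d/ds$. With $\omega_{ji}=(w_j^\top x_i)_+/\|x_i\|_2$ and $g_i=\|x_i\|_2r_i$, the flow is
$$
a_j'=\sum_i g_i\omega_{ji},\qquad \omega_{ji}'=a_jg_i\,\mathbb 1[\omega_{ji}>0]. \tag{1}
$$
The quantity $a_j^2-\|\omega_j\|_2^2$ is conserved and nonnegative. Hence $|a_j'|\le\|g\|_2|a_j|$, the sign of $a_j$ never changes, and
$$
\|\omega_j(s)\|_2\le|a_j(s)|\le\xi_j\exp\Big(\int_0^s\|g\|_2\Big). \tag{2}
$$

**Kernel diagnostics.** The residual satisfies $r'=-Kr$, where
$$
K_{ik}=\frac{\|x_i\|_2\|x_k\|_2}{p}\sum_j\Big(a_j^2\,\mathbb 1[\omega_{ji}>0]\,\mathbb 1[i=k]+\omega_{ji}\omega_{jk}\Big). \tag{3}
$$
This is $p$ times the empirical neural tangent kernel, and $\mu=\frac2n\,r^\top Kr/\|r\|_2^2$. We write $K_\infty$ for its limit in time. The *effective rank* of $K$ is the exponential of the entropy of its normalized eigenvalues.

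**Classes and gates.** For $\sigma\in\{+,-\}$, let $I_\sigma=\{i:\sigma y_i>0\}$, $n_\sigma=|I_\sigma|$ and $J_\sigma=\{j:\sigma_j=\sigma\}$. A class is *large* if $n_\sigma\ge\log^4n$. We write $n_{\min}$ for the size of the smallest nonempty class. At initialization, define
$$
B_{ji}=\mathbb 1[w_j^\top x_i>0],\qquad \zeta_{ji}=\frac{|w_j^\top x_i|}{\xi_j\|x_i\|_2}.
$$
Then $\|\zeta_j\|_2\le1$. By reflection symmetry, the $B_{ji}$ are independent fair bits, and they are independent of all $(\sigma_j,\xi_j,\zeta_j)$.

## 3 A Falsification of Label-Agnostic Rates

**Shared construction.** Take orthonormal inputs and a width $p$ that is at most polynomial in $n$, with $p/\log n\to\infty$. Run the flow twice from the same initialization, with labels
$$
y^{\rm pos}=(1,\dots,1,1)\qquad\text{and}\qquad y^{\rm flip}=(1,\dots,1,-1).
$$
Any diagnostic of the inputs and initial weights takes the same value in both runs. The effective rank fails to separate them even after training.

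**Theorem 3.1.** *With high probability, both runs converge to zero loss and the following hold.*

*(i) In both runs, $K_\infty$ has rank $n$ and effective rank $(1-o(1))n$.*

*(ii) The run with $y^{\rm flip}$ has $c/n\le\bar\mu\le C/n$.*

*(iii) The run with $y^{\rm pos}$ has $\bar\mu\ge(1-o(1))\sqrt{2/n}$.*

Appendix B.6 contains the proof. The negative neurons have only one label to fit, so they stay small. The residual ends up on that input, where the kernel is weaker by a factor of order $\sqrt n$. This is the mechanism of Wang et al. (2026), now produced by training from a random start. It shows that the conjecture cannot hold uniformly over bounded labels.

## 4 The Predicted Rate

Our predictor has two factors. The first measures how large the neurons of a class must become. The second measures what share of them acts on a given input.

**Definition 4.1 (label strength).** $Y_\sigma=\big(\sum_{i\in I_\sigma}y_i^2/\|x_i\|_2^2\big)^{1/2}$.

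Each neuron is weighted by its size after the initial transient. For a nonempty class $I_\sigma$, a neuron $j\in J_\sigma$, any $i\le n$ and $u\ge0$, put
$$
\lambda_\sigma=\Big(\frac12\sum_{k\in I_\sigma}\|x_k\|_2^2y_k^2\Big)^{1/2},\qquad \nu_i=\frac{\sigma\|x_i\|_2y_i}{\lambda_\sigma},\qquad \varphi_{ji}(u)=(\zeta_{ji}+\nu_iu)_+^2-\zeta_{ji}^2,
$$
$$
\Psi_j(u)=\Big(1+\frac12\sum_{i=1}^n\varphi_{ji}(u)\Big)^{1/2},\qquad c_j=\xi_j\exp\int_0^\infty\Big(\frac1{\sqrt{1+u^2}}-\frac1{\Psi_j(u)}\Big)du .
$$
We show below that $|\log(c_j/\xi_j)|\le C\|\zeta_j\|_2$. So $c_j$ is always comparable to $|a_j(0)|$, and it is typically close to it when $d\gg n$. Let $Z_\sigma=\frac1p\sum_{j\in J_\sigma}c_j^2$ and $\pi_j=c_j^2/(pZ_\sigma)$.

**Definition 4.2 (coverage).** For $i\in I_\sigma$, let $\rho_i=2\sum_{j\in J_\sigma}\pi_jB_{ji}\in[0,2]$.

**Definition 4.3 (predicted rate).**
$$
\mu^\star=\frac{\sqrt2}{n}\,\min_{i\le n}\ \|x_i\|_2^2\;Y_{\operatorname{sign}y_i}\;\rho_i .
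$$

The analysis rests on four lemmas. Put $\zeta_*=n^{-1/2}\log^{2/3}n$, and call $j\in J_\sigma$ *regular* if:

- (R1) $\max_i\zeta_{ji}\le\zeta_*$;
- (R2) $\sum_iB_{ji}\zeta_{ji}^2\le3/4$;
- (R3) if $I_\sigma$ is large, then $|\sum_i(B_{ji}-\frac12)\varphi_{ji}(u)|\le n_\sigma^{-1/5}(1+u^2)$ for all $u\ge0$.

For vectors indexed by a class $I_\sigma$, we use the normalized product $\langle h,h'\rangle=n_\sigma^{-1}\sum_{i\in I_\sigma}h_ih_i'$ and write $\|\cdot\|$ for its norm. Products of vectors are entrywise.

**Lemma 4.4 (typical initialization).** *Let $p\ge(2+\varepsilon)\log_2n$. With high probability:*

*(a) $\frac1p\sum_j\xi_j^2\le C$, and the irregular neurons contribute at most $\exp(-\frac14\log^{4/3}n)$ to this average. If $p$ is at most polynomial in $n$, every neuron is regular.*

*(b) Each large class satisfies $c\le Z_\sigma\le C$, $\min_{i\in I_\sigma}\rho_i\ge c$, $\|\rho-1\|=o(1)$, and*
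$$
\sup_{\|h\|\le1}\ \sum_{j\in J_\sigma}\pi_j\langle B_j-\tfrac12,h\rangle^2=o(1). \tag{4}
$$

*(c) If $p/\log n\to\infty$, then $\max_{i\in I_\sigma}|\rho_i-1|=o(1)$ for each large class.*

The next two lemmas hold on this event, for large $n$.

**Lemma 4.5 (decoupling).** *Let $s_0=n^{-1/2}\log^{3/4}n$. For $s\le s_0$ we have $\max_i|f_\theta(x_i)|\le n^{-1/3}$. By time $s_0$, every gate $(j,i)$ with $j$ regular and $\sigma_jy_i<0$ is closed.*

**Lemma 4.6 (one class).** *Let $I_\sigma$ be large. Let $f^{\rm irr}\in\mathbb R^n$ be the output of the irregular neurons, and let $\bar s\in[s_0,\infty]$ satisfy*
$$
\|f^{\rm irr}(0)\|_\infty+\int_0^{\bar s}\|(f^{\rm irr})'\|_\infty\,ds\le1/n. \tag{5}
$$
*Then $\int_0^{\bar s}\|g_{I_\sigma}\|_2\,ds\le C\log n_\sigma$. If $\bar s=\infty$, then $r_{I_\sigma}\to0$. In that case the following hold in the limit $s\to\infty$, uniformly in $i\in I_\sigma$, with sums over regular $j\in J_\sigma$:*
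$$
\frac1p\sum_ja_j^2\mathbb 1[\omega_{ji}>0]=(1+o(1))\frac{\rho_iY_\sigma}{\sqrt2},\qquad \frac1p\sum_j\omega_{ji}^2=O(n_\sigma^{-1/2}),\qquad \frac1p\sum_ja_j^2=O(\sqrt{n_\sigma}).
$$

**Lemma 4.7 (the weakest direction sets the rate).** *Suppose that $r(0)\ne0$, $\int_0^\infty\|g\|_2<\infty$ and $K_\infty\succ0$. Then $\mu(t)$ converges, and $n\bar\mu/2$ lies between the extreme eigenvalues of $K_\infty$. If $\xi$ has a density and $d>n$, then $n\bar\mu/2=\lambda_{\min}(K_\infty)$ almost surely on this event.*

The lemmas are proved in Appendices B.1 to B.4. They yield our main result, which puts no upper limit on the width.

**Theorem 4.8 (the rate law).** *Suppose that every nonempty class is large and that $p\ge(2+\varepsilon)\log_2n$. With high probability, the following hold.*

*(i) The loss tends to zero, $\mu^\star=\Theta(\sqrt{n_{\min}}/n)$, and*
$$(1-o(1))\,\mu^\star\le\bar\mu\le C/\sqrt n.$$

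*(ii) If $\xi$ has a density and $d>n$, then $\bar\mu=(1+o(1))\,\mu^\star$.*

*(iii) Each nonempty class is learned abruptly. For each fixed $\delta>0$ there is a constant $C_\delta$ such that $\|r_{I_\sigma}\|_2/\|y_{I_\sigma}\|_2$ is at least $1-\delta$ for $t\le\frac n{\lambda_\sigma}(\frac14\log n_\sigma-C_\delta)$, and at most $\delta$ for $t\ge\frac n{\lambda_\sigma}(\frac14\log n_\sigma+C_\delta)$.*

*If instead $p\le(2-\varepsilon)\log_2n$, then with high probability the loss does not tend to zero.*

Appendix B.5 contains the proof. The main difficulty is that residuals can overshoot, which can shrink neurons and close useful gates. We compare all neurons of a class with one reference neuron driven by the true residual. By (4), all but a vanishing share of them stay close to it, and those neurons keep their gates open.

## 5 Consequences for the Conjecture

**The order.** The following is immediate from Theorem 4.8(i). Its hypothesis holds with high probability when the labels are i.i.d. from a fixed law.

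**Corollary 5.1.** *If $n_{\min}=\Omega(n)$ and $p\ge(2+\varepsilon)\log_2n$, then with high probability the loss tends to zero and $\bar\mu=\Theta(1/\sqrt n)$.*

**The constant.** For $\gamma>2/\log2$, define
$$
\rho(\gamma)=1-\inf_{t>0}\frac{2/\gamma+\mathbb E\log\cosh(t\xi^2)}{t\,\mathbb E\xi^2}.
$$

**Corollary 5.2.** *Let the inputs be orthonormal, let $n_{\min}=\Omega(n)$ and $d>n$, and let $\xi$ have a density. Let $Y_{\min}$ be the smallest label strength of a nonempty class. With high probability:*

*(i) If $p/\log n\to\infty$, then $\bar\mu=(1+o(1))\sqrt2\,Y_{\min}/n$.*

*(ii) If $p/\log n\to\gamma\in(2/\log2,\infty)$ and $d/n\to\infty$, then $\bar\mu=(\rho(\gamma)+o(1))\sqrt2\,Y_{\min}/n$. The function $\rho(\gamma)$ increases strictly from $0$ to $1$.*

The proof is given in Appendix B.7. For balanced $\pm1$ labels, $\sqrt2\,Y_{\min}/n=1/\sqrt n$. The conjectured equality therefore holds asymptotically with $C_2=1$ when $p\gg\log n$. At logarithmic width, $C_2$ has to depend on $p/\log n$.

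## 6 Related Work

**Training dynamics on orthogonal data.** The closest work is Dana et al. (2025). The model and the conjecture are theirs, as are the use of the diagonal term in (3) and the observation that wrong-sign gates close early. Lemma 4.5 is a version of their extinction phase. They also prove abrupt learning for an initialization in which neurons cover disjoint groups of inputs. Theorem 4.8 treats random, overlapping gates. Under the hypothesis of Corollary 5.1, it improves their lower bound by a factor $\sqrt n$ and their upper bound by a factor $\sqrt p$.

Boursier et al. (2022) describe the flow at small initialization and large width. Town et al. (2026) study incremental learning and implicit bias under mild overparameterization. Our subject is the convergence rate at a fixed initialization scale. We also use two standard devices: conservation of the balance between layers (Du et al., 2018), and an early phase in which the residual is nearly constant (Maennel et al., 2018).

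**Label-dependent predictors of trainability.** Arora et al. (2019) relate convergence in the lazy regime to the alignment of the labels with a fixed kernel. Wang et al. (2026) show that rank diagnostics can miss a label-dependent null direction, and they bound one-step progress using gradient strength and reliability. We take from them the template of Section 3, and their regression example also involves poorly covered inputs. Their theorems do not track the kernel along a training run.

The near monotonicity of the Rayleigh quotient in Lemma 4.7 is a classical tool (Foias and Saut, 1984). The almost sure statement is an elementary form of a strong stable manifold argument (Hirsch et al., 1977). The formula for $\rho(\gamma)$ is a ground-state calculation of random-energy type (Derrida, 1981).

## 7 Discussion and Conclusion

On orthogonal data, the asymptotic rate of a two-layer ReLU network can be predicted from the labels and the initial weights. It is set by the input with the smallest product of squared norm, label strength and coverage. This proves the conjectured order $1/\sqrt n$ for classes of linear size, gives the constant, and explains why a rare label sign slows training.

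The results have three limits. First, they are asymptotic in $n$ and concern gradient flow. Second, the exact constant needs a density for $|a_j(0)|$ and $d>n$. Without these we prove the same lower bound and an upper bound of order $1/\sqrt n$. Third, orthogonality is essential to the proof, because correlated inputs can reopen gates. The rate for Gaussian inputs is not determined here.

## A Math Background

**Hoeffding's inequality.** For independent fair bits $B_i$ and a fixed vector $h$, $\Pr(|\sum_i(B_i-\frac12)h_i|>t\|h\|_2)\le2e^{-2t^2}$.

**Binomial tail.** For $\vartheta<1/2$, $\Pr(\mathrm{Bin}(q,\frac12)\le\vartheta q)\le2^{-(1-H(\vartheta))q}$, where $H$ is the binary entropy.

**Spherical caps** (Ball, 1997). For a unit vector $e$ and a uniform unit vector $\hat w\in\mathbb R^d$, $\Pr(|e^\top\hat w|>t)\le2e^{-dt^2/2}$.

**Gärtner–Ellis theorem** (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $q^{-1}\log\mathbb Ee^{tqX_q}\to\Lambda(t)$ for all real $t$, with $\Lambda$ finite and differentiable. Then $X_q$ satisfies a large deviation principle at speed $q$, with rate function $\Lambda^*(x)=\sup_t(tx-\Lambda(t))$.

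## B Proofs of the Theoretical Results

### B.1 Proof of Lemma 4.4

**The weights.** For $i\in I_\sigma$ we have $\varphi_{ji}(u)=2\zeta_{ji}\nu_iu+\nu_i^2u^2$, with $\nu_i>0$ and $\sum_{i\in I_\sigma}\nu_i^2=2$. For $i\notin I_\sigma$, the function $\varphi_{ji}$ decreases from $0$ to $-\zeta_{ji}^2$. Therefore
$$
\Psi_j^2\ge\tfrac12+u^2,\qquad|\Psi_j^2-1-u^2|\le2\|\zeta_j\|_2(1+u). \tag{6}
$$
The integrand defining $c_j$ is thus $O(\|\zeta_j\|_2(1+u)^{-2})$. It follows that
$$
\Big|\log\frac{c_j}{\xi_j}\Big|\le C\|\zeta_j\|_2,\qquad\int_0^u\frac{du'}{\Psi_j(u')}=\operatorname{arsinh}u-\log\frac{c_j}{\xi_j}+O\Big(\frac1{1+u}\Big). \tag{7}
$$
The law of large numbers now bounds $\frac1p\sum_j\xi_j^2$ and $Z_\sigma$. Since $\mathbb E\xi^2<\infty$, we also have $\max_j\pi_j\to0$ in probability.

**Regularity.** Condition on $(\sigma_j,\xi_j,\xi_j')$. As $d\ge n$, (R1) fails with probability at most $2n\exp(-\frac12\log^{4/3}n)$. Condition further on a $\zeta_j$ satisfying (R1). Then $\sum_i\zeta_{ji}^4\le\zeta_*^2$, so (R2) fails with probability at most $2\exp(-1/(8\zeta_*^2))$.

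For (R3), let $m=n_\sigma\ge\log^4n$. The vectors $(2\zeta_{ji}\nu_i)_{i\in I_\sigma}$ and $(\nu_i^2)_{i\in I_\sigma}$ have Euclidean norm $O(m^{-1/2})$. By Hoeffding's inequality with $t=\log n$, the indices in $I_\sigma$ contribute $O(m^{-1/4})(1+u^2)$ for all $u$.

At a fixed $u$, the same inequality bounds the contribution of the other indices by $\zeta_*\log n$. Both $\sum_{i\notin I_\sigma}B_{ji}\varphi_{ji}$ and $\frac12\sum_{i\notin I_\sigma}\varphi_{ji}$ are monotone in $u$, and the second is continuous with values in $[-\frac12,0]$. A union bound over $n+1$ values of $u$ therefore gives the bound $\zeta_*\log n+1/n$ for all $u$.

So a neuron is irregular with conditional probability at most $\exp(-\frac13\log^{4/3}n)$. Markov's inequality gives (a).

**Mixing.** The left side of (4) is the norm of the operator $\sum_j\pi_j(B_j-\frac12)\otimes(B_j-\frac12)$. Its squared Hilbert–Schmidt norm is
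$$\sum_{j,l}\pi_j\pi_l\langle B_j-\tfrac12,B_l-\tfrac12\rangle^2.$$
Given the weights, this has expectation at most $\sum_j\pi_j^2+1/m=o(1)$, which proves (4). The identity $\langle\rho-1,h\rangle=2\sum_j\pi_j\langle B_j-\frac12,h\rangle$ and the Cauchy–Schwarz inequality then give $\|\rho-1\|=o(1)$.

**Minimal coverage.** Fix a small $\xi_0>0$. With high probability, the number $q$ of neurons in $J_\sigma$ with $\xi_j\ge\xi_0$ satisfies
$$q\ge\frac{1+\varepsilon/4}{2+\varepsilon}\,p\ge(1+\varepsilon/4)\log_2n.$$
For a small constant $\vartheta$, a given input is active on at most $\vartheta q$ of them with probability at most $n^{-1-\varepsilon/8}$. A union bound and (7) give $\rho_i\ge c$ for all $i\in I_\sigma$.

**Part (c).** Write $\rho_i-1=\sum_j\pi_j(2B_{ji}-1)$ and fix $b>0$. The terms with $\xi_j\le b$ have $\sum_j\pi_j^2\le Cb^2/p$. By Hoeffding's inequality they contribute $O(b\sqrt{\log n/p})$ for all $i$. The other terms contribute at most $C\,\mathbb E[\xi^2;\xi>b]+o(1)$. Letting $b\to\infty$ finishes the proof. ∎

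### B.2 Proof of Lemma 4.5

Let $f\in\mathbb R^n$ be the output vector. By (2), $\|f\|_2\le\Gamma p^{-1}\sum_ja_j^2$. The loss is nonincreasing, so $\|g\|_2\le C\sqrt n$ at all times.

For $s\le s_0$, (2) gives $|a_j|\le n^{o(1)}\xi_j$. Hence $\|f\|_2$ and $\|g\|_\infty$ are at most $n^{o(1)}$. By (1) and (R1), regular neurons satisfy $\omega_{ji}\le\xi_jn^{-1/2+o(1)}$. With Lemma 4.4(a) for the irregular neurons, this gives $\|f\|_\infty\le n^{-1/2+o(1)}$.

For a regular neuron, conservation and (R2) give $|a_j|\ge\xi_j/2$ at all times. If $\sigma_jy_i<0$, then $\omega_{ji}$ starts at or below $\zeta_*\xi_j$ and decreases at speed at least $c\xi_j$. It reaches zero by time $C\zeta_*<s_0$. ∎

### B.3 Proof of Lemma 4.6

By symmetry take $\sigma=+$. Write $I=I_+$, $m=n_+$ and $\lambda=\lambda_+$. Sums over $j$ range over the regular neurons in $J_+$, and all times satisfy $s<\bar s$. We choose constants in the order $C_1,\eta_0,M,U_*,\eta$, and then take $n$ large.

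Set $N=Z_+^{1/2}m^{-1/4}$ and
$$
\tau=\sqrt m\,s,\qquad\alpha_j=\frac{Na_j}{c_j},\qquad v_{ji}=\frac{N\sqrt m\,\omega_{ji}}{c_j},\qquad\ell=\frac N2e^{\lambda s}.
$$
Let $\bar\lambda=\lambda/\sqrt m$, and let $\bar\nu_i=\sqrt m\,\nu_i$ for $i\in I$. These numbers lie in $[c,C]$, with $\|\bar\nu\|^2=2$ and $\|x_i\|_2y_i=\bar\lambda\bar\nu_i$. Let $\tau_\eta$ be the time at which $\ell=\eta$, and let $\tau_*=\tau_{\eta_0}$. Since $\lambda s_0=o(\log m)$, each fixed $\eta$ has $\tau_\eta>\sqrt m\,s_0$ for large $n$.

**Step 1: growth.** We claim that
$$
|f(x_i)|\le\beta:=C_1\ell^2+m^{-1/5}\qquad(i\in I,\ \tau\le\tau_*). \tag{8}
$$
This holds until $s_0$ by Lemma 4.5. Suppose that it holds until time $s$. We will make $C_1\eta_0^2$ small, so the implied constants in this argument do not depend on $C_1$.

Put $u_j=(\lambda/\xi_j)\int_0^sa_j$. Integrating (1), and using Lemma 4.5 for $i\notin I$, gives
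$$
\omega_{ji}=\xi_jB_{ji}(\zeta_{ji}+\vartheta_{ji}\nu_iu_j)_+,\qquad\vartheta_{ji}=1+O(\beta). \tag{9}
$$
For a gate that has closed, we keep the value of $\vartheta_{ji}$ at its closing time. Conservation gives
$$a_j^2/\xi_j^2=1+\sum_iB_{ji}\varphi_{ji}(\vartheta_{ji}u_j).$$
We have $|u\varphi_{ji}'(u)|\le2\varphi_{ji}(u)$ for $i\in I$, and $|u\varphi_{ji}'(u)|\le\zeta_{ji}^2$ otherwise. Replacing every $\vartheta_{ji}$ by $1$ therefore changes the sum by $O(\beta)(1+u_j^2)$. By (R3) and (6),
$$
u_j'/\lambda=a_j/\xi_j=(1+O(\beta))\Psi_j(u_j).
$$
Since $\lambda\int_0^s\beta\le C_1\ell^2+O(m^{-1/5}\log m)$, we obtain
$$
\int_0^{u_j}\frac{du}{\Psi_j(u)}=\lambda s+O(C_1\ell^2)+o(1). \tag{10}
$$

By (7), $1+u_j$ is within a constant factor of $e^{\lambda s}$. Hence $a_j\le C\xi_je^{\lambda s}$ and $\omega_{ji}\le\xi_j(\zeta_*+Cm^{-1/2}e^{\lambda s})$. For $s\ge s_0$ and $i\in I$, it follows that
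$$
|f(x_i)|\le Cm^{-1/2}e^{2\lambda s}+C\zeta_*e^{\lambda s}+1/n\le C'\ell^2+o(m^{-1/5}).
$$
Choose $C_1=2C'$, and then $\eta_0$ small. The bound (8) is strictly improved, so by continuity it holds until $\tau_*$.

Fix $\eta\in(0,\eta_0)$. On $[\tau_\eta,\tau_*]$ we have $u_j\ge c\eta m^{1/4}$, so $\zeta_{ji}=o(\nu_iu_j)$ for $i\in I$. Equations (7) and (10) give $\xi_ju_j=\frac12c_je^{\lambda s}(1+O(\ell^2))$. With (6) and (9), this yields
$$
\alpha_j=\ell\,(1+O(\ell^2)),\qquad v_{ji}=B_{ji}\bar\nu_i\ell\,(1+O(\ell^2))\qquad\text{on }[\tau_\eta,\tau_*]. \tag{11}
$$

From now on, $g$ denotes the restriction to $I$. Until $\tau_*$ we have $g_i=\bar\lambda\bar\nu_i(1+O(\beta))>0$ and $\|g\|\le2\bar\lambda$. Therefore
$$
\int_0^{\tau_*}\|g\|\,d\tau\le C\log m,\qquad\exp\int_{\tau_\eta}^\tau\|g\|\le(\ell/\eta)^2\quad(\tau_\eta\le\tau\le\tau_*). \tag{12}
$$
Note that $\|g\|\,d\tau=\|g_I\|_2\,ds$. If $\sqrt m\,\bar s\le\tau_*$, the lemma is proved, so assume otherwise.

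**Step 2: the neurons cannot collapse.** Write a dot for $d/d\tau$, and set
$$
k_i=\|x_i\|_2^2,\qquad z_i=\frac{y_i}{\|x_i\|_2},\qquad F_i=\sum_j\pi_j\alpha_jv_{ji},\qquad D_i=\sum_j\pi_j\alpha_j^2\mathbb 1[v_{ji}>0].
$$
After $s_0$ we have $\dot\alpha_j=\langle g,v_j\rangle$, $\dot v_{ji}=\alpha_jg_i\mathbb 1[v_{ji}>0]$ and $\|v_j\|\le\alpha_j$. By (5),
$$
g_i=k_i(z_i-F_i)+o(1),\qquad\dot g_i=-k_i\Big(D_ig_i+\sum_j\pi_j\langle g,v_j\rangle v_{ji}\Big)+O(\phi), \tag{13}
$$
where $\phi\ge0$ and $\int\phi\,d\tau\le1/n$. Thus $\mathcal E=\|g/\sqrt k\|$ satisfies, almost everywhere,
$$
\dot{\mathcal E}\le-c\,(\min_iD_i)\,\mathcal E+C\phi. \tag{14}
$$

At $\tau_*$, (11) and $\rho_i\ge c$ give $c\eta_0^2\le F_i\le z_i$. Hence $\mathcal E\le\|\sqrt k\,z\|-c\eta_0^2$ at $\tau_*$. By (14), this remains true afterwards up to $o(1)$. The triangle inequality now gives
$$
\sum_j\pi_j\alpha_j^2\ge\|F\|\ge c_*\qquad(\tau\ge\tau_*), \tag{15}
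$$
where $c_*>0$ does not depend on $M$, $U_*$ or $\eta$.

**Step 3: a reference neuron.** Using the true residual $g$, define $(A,U)$ by
$$
\dot A=\tfrac12\langle g,U\rangle,\qquad\dot U=Ag,\qquad(A,U)(\tau_\eta)=\eta\,(1,\bar\nu).
$$
Then $\|U\|^2=2A^2$ is preserved. So $|\dot A|\le\|g\||A|$, and $A$ stays positive.

On $[\tau_\eta,\tau_*]$ this linear system has nonnegative coefficients. By comparison, $(A,U)$ lies entrywise between the two curves
$$\eta\exp\Big(\bar\lambda\int_{\tau_\eta}^\tau(1\pm C\beta)\Big)(1,\bar\nu).$$
For small $\eta_0$, it is therefore within a factor $2$ of $\ell\,(1,\bar\nu)$. We require $2U_*\le\frac12\eta_0\min_i\bar\nu_i$, so that $U_i(\tau_*)\ge2U_*$.

Let $[\tau_*,T)$ be the maximal interval on which
$$
\int_{\tau_*}^\tau\|g\|_\infty\le M\qquad\text{and}\qquad\min_iU_i\ge U_*. \tag{16}
$$
By Grönwall's inequality, $A$, $U_i$, $\alpha_j$ and $v_{ji}$ are at most $C_M$ on $[\tau_\eta,T)$. Here $C_M$ and $O_M$ may depend on $M$, but not on $U_*$ or $\eta$.

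**Step 4: most neurons follow the reference.** Let $(\tilde\alpha_j,\tilde v_j)$ agree with $(\alpha_j,v_j)$ at $\tau_\eta$ and solve
$$
\dot{\tilde\alpha}_j=\langle g,\tilde v_j\rangle,\qquad\dot{\tilde v}_j=\tilde\alpha_jB_jg .
$$
It equals the true neuron until one of that neuron's remaining gates closes. The difference $(\tilde\alpha_j-A,\ \tilde v_j-B_jU)$ solves the same linear system, with the extra term $\langle B_j-\frac12,gU\rangle$ in the first equation. By (11), its initial entries are $O(\eta^3)$. Put
$$
\delta_j=\int_{\tau_\eta}^T\big|\langle B_j-\tfrac12,gU\rangle\big|\,d\tau .
$$
The system has operator norm at most $\|g\|$, so
$$|\tilde\alpha_j-A|\le(C\eta^3+\delta_j)\exp\int_{\tau_\eta}^\tau\|g\|.$$
We integrate this against $|g_i|$, using (12) before $\tau_*$ and (16) after it. This gives
$$
|\tilde\alpha_j-A|+\max_i|\tilde v_{ji}-B_{ji}U_i|\le C_M(\eta+\eta^{-2}\delta_j)\qquad\text{on }[\tau_\eta,T). \tag{17}
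$$

Inequality (4) is uniform in $h$, so it applies to $h=gU$ at every time. By Minkowski's inequality,
$$\Big(\sum_j\pi_j\delta_j^2\Big)^{1/2}\le o(1)\int_{\tau_\eta}^T\|gU\|=o(1).$$
So the neurons with $\delta_j>\eta^3$ have total weight $o(1)$.

Take $\eta$ small enough that $2C_M\eta<U_*$, and consider a neuron with $\delta_j\le\eta^3$. None of its gates in $I$ closes before $\tau_*$, because $g>0$ there. None closes in $[\tau_*,T)$, by (16) and (17). Hence it equals $(\tilde\alpha_j,\tilde v_j)$ throughout. The other neurons are bounded by $C_M$ and have weight $o(1)$. Uniformly in $i$ and on $[\tau_*,T)$, we conclude that
$$
F_i=\tfrac12\rho_iAU_i+O_M(\eta),\qquad D_i=\tfrac12\rho_iA^2+O_M(\eta),\qquad\sum_j\pi_j\alpha_j^2=A^2+O_M(\eta). \tag{18}
$$

**Step 5: the bounds (16) persist.** For small $\eta$, (15), (18) and $\rho_i\ge c$ give $D_i\ge c$, with a constant independent of $M$. By (14),
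$$
\mathcal E\le Ce^{-c(\tau-\tau_*)}+o(1),\qquad\int_{\tau_*}^T\|g\|\le C. \tag{19}
$$

Let $G=\|g\|_\infty$. The sum over $j$ in (13) has absolute value at most $\|g\|F_i\le C\|g\|(1+G)$. Hence, almost everywhere,
$$
\dot G\le-cG+C\|g\|(1+G)+C\phi .
$$
Grönwall's inequality and (19) give $\sup G\le C$. Integrating then gives $\int_{\tau_*}^TG\le C''$, with $C''$ independent of $M$. Choose $M=2C''$.

Next suppose that $U_i\le2U_*$ at some time. By (18), $F_i\le2C_MU_*+O_M(\eta)$. Choose $U_*$, and then $\eta$, so that this is at most $z_i/2$. Then $g_i>0$ and $\dot U_i>0$, so $U_i$ never falls below $2U_*$.

Both bounds in (16) thus hold with a factor $2$ to spare, and $T=\sqrt m\,\bar s$ by continuity. With (12), this proves the integral bound.

**Step 6: the limit.** Let $\bar s=\infty$. Since $G$ is integrable, $A$, $U$, $\alpha_j$ and $v_j$ converge. By (5), $g$ converges too, and its limit must be zero. Equations (13) and (18) give $\frac12\rho_iAU_i=z_i+O(\eta)$ in the limit. We take norms and use $\|\rho-1\|=o(1)$ and $\|U\|=\sqrt2A$ to get
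$$
A^2=\sqrt2\,\|z\|+O(\eta),\qquad D_i=\rho_i\|z\|/\sqrt2+O(\eta).
$$
The three sums in the lemma equal $\sqrt m\,D_i$, $\ m^{-1/2}\sum_j\pi_jv_{ji}^2$ and $\sqrt m\sum_j\pi_j\alpha_j^2$. Since $\sqrt m\,\|z\|=Y_+$ and $\eta$ is arbitrarily small, the lemma follows. ∎

### B.4 Proof of Lemma 4.7

**Convergence of the quotient.** By (1) and (2), the trajectory has finite length. After the last gate closes, $K$ is a quadratic function of the parameters, so $\|K'\|$ is integrable. Since $r'=-Kr$, the residual never vanishes. The quotient $R=r^\top Kr/\|r\|_2^2$ satisfies
$$
R'=\frac{-2\|(K-R)r\|_2^2+r^\top K'r}{\|r\|_2^2}\le\|K'\|.
$$
As $R\ge0$, it converges to a limit $R_\infty$ between the extreme eigenvalues of $K_\infty$. This proves the first claim.

**A null set for smooth flows.** Let $r:\mathbb R^q\to\mathbb R^n$ be smooth. Consider the flow $\theta'=-p\,Dr^\top r$, with $K=p\,Dr\,Dr^\top$. Let $\mathcal N$ be the set of initial points whose trajectory converges to a zero of $r$ with $R_\infty>\lambda_{\min}(K_\infty)>0$. We show that $\mathcal N$ is Lebesgue null.

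Fix rationals $0<b<b'$, an integer $P$ and $\delta\in(0,1)$. Let $\mathcal M$ be the closed set of points whose trajectory satisfies, for all $s\ge0$,
$$
\|\theta(s)\|_2\le P,\qquad\|r(s)\|_2\le\delta e^{-b's},\qquad b/2\le\lambda_{\min}(K(s))\le b .
$$
For each point of $\mathcal N$ there are $b,b',P$ such that, for every $\delta$, its trajectory lies in $\mathcal M$ at some integer time. Time maps are local diffeomorphisms. So it suffices to show that $\mathcal M$ is null when $\delta$ is small in terms of $b,b',P$. Constants in the rest of this proof may depend on these three numbers, on $p$ and on the map $r$.

Take $\theta,\tilde\theta\in\mathcal M$. Along their trajectories, put $\Delta=\theta-\tilde\theta$ and $\chi=r-\tilde r$. Both $Dr(\theta)\Delta$ and $Dr(\tilde\theta)\Delta$ equal $\chi+O(\|\Delta\|_2^2)$. Therefore
$$
\tfrac12(\|\Delta\|_2^2)'=-p\|\chi\|_2^2+O(\delta e^{-b's}\|\Delta\|_2^2),
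$$
and $\|\Delta(s)\|_2\le C\|\Delta(0)\|_2$.

Let $K_\infty$ be the limit along the first trajectory. Let $h$ be a unit eigenvector for its least eigenvalue $\lambda_1\le b$. We have $\chi'=-K\chi-(K-\tilde K)\tilde r$ and $\|K-K_\infty\|\le C\delta e^{-b's}$. Hence
$$
(h^\top\chi)'=-\lambda_1h^\top\chi+O(\delta e^{-b's}\|\Delta(0)\|_2).
$$
Multiply by $e^{\lambda_1s}$ and integrate over $[0,\infty)$. Since $e^{\lambda_1s}\chi\to0$, we get $|h^\top\chi(0)|\le C\delta\|\Delta(0)\|_2$. Thus
$$
|h^\top Dr(\theta)(\theta-\tilde\theta)|\le C\delta\|\theta-\tilde\theta\|_2+C\|\theta-\tilde\theta\|_2^2\qquad\text{for all }\tilde\theta\in\mathcal M.
$$
On the other hand, $p\|Dr(\theta)^\top h\|_2^2\ge b/2$. For small $\delta$, the set $\mathcal M$ therefore misses an open cone with apex $\theta$ in a neighborhood of $\theta$. So no point of $\mathcal M$ is a Lebesgue density point, and $\mathcal M$ is null.

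**Returning to the initialization.** Condition on the signs and on $B$. If $\xi$ has a density and $d>n$, the initial state $\theta_0=(a_j(0),\omega_{ji}(0):B_{ji}=1)$ has a density.

Suppose that the gates in a set $Q$ close at times $(s_e)_{e\in Q}$ before an integer time $k$, and that no other gate ever closes. After time $k$, the surviving coordinates follow a smooth flow of the form above. Call its null set $\mathcal N_Q$.

We recover $\theta_0$ by solving (1) backwards from time $k$, holding coordinate $e\in Q$ at zero until time $s_e$. The map from the surviving state at time $k$ and the times $(s_e)$ to $\theta_0$ is defined on an open set. It is locally Lipschitz by Grönwall's inequality, and its domain and range have the same dimension. It therefore sends the part of $\mathcal N_Q\times(0,k)^Q$ in its domain to a null set. A countable union over $Q$ and $k$ finishes the proof. ∎

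### B.5 Proof of Theorem 4.8

Work on the event of Lemma 4.4. Let $\bar s$ be the supremum of the times with $\int_0^s\|g\|_2\le\log^{5/4}n$. Since $\|g\|_2\le C\sqrt n$, we have $\bar s\ge s_0$. Before $\bar s$, (2) gives
$$
\frac1p\sum_{j\text{ irregular}}a_j^2\le\exp\big(2\log^{5/4}n-\tfrac14\log^{4/3}n\big)\le n^{-2}.
$$
So the irregular part of $K$ has norm $O(n^{-2})$, and (5) holds. Lemma 4.6, applied to each nonempty class, gives $\int_0^{\bar s}\|g\|_2\le C\log n$. Hence $\bar s=\infty$ and the loss tends to zero.

The second term of (3) is positive semidefinite, so $K_\infty$ dominates the diagonal matrix given by the first term. Also $\lambda_{\min}(K_\infty)\le\min_i(K_\infty)_{ii}$. Lemma 4.6 evaluates both bounds and gives
$$
\lambda_{\min}(K_\infty)=(1+o(1))\min_i\frac{\|x_i\|_2^2\,\rho_i\,Y_{\operatorname{sign}y_i}}{\sqrt2}=(1+o(1))\frac{n\mu^\star}2 .
$$
Moreover $\|K_\infty\|\le2\Gamma^2p^{-1}\sum_ja_j^2\le C\sqrt n$. Since $c\le\rho_i\le2$, we have $\mu^\star=\Theta(\sqrt{n_{\min}}/n)$. Parts (i) and (ii) now follow from Lemma 4.7.

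For (iii), apply (8) before $\tau_\eta$ with $\eta$ small, and (19) after $\tau_*$. Both times correspond to $\lambda_\sigma s=\frac14\log n_\sigma+O_\eta(1)$.

Finally, let $p\le(2-\varepsilon)\log_2n$, and take a class with $n_\sigma\ge n/2$. With high probability $|J_\sigma|\le(1-\varepsilon/4)\log_2n$. Each $i\in I_\sigma$ then has all its gates in $J_\sigma$ closed with probability at least $n^{-1+\varepsilon/4}$, independently over $i$. With high probability some $i$ has this property, and $|r_i|\ge|y_i|$ for all time. ∎

### B.6 Proof of Theorem 3.1

Part (iii) follows from Theorem 4.8(i) and Lemma 4.4(c), since $Y_+=\sqrt n$.

For $y^{\rm flip}$, every neuron is regular with high probability. By Lemma 4.5, the two classes evolve separately after $s_0$. Lemma 4.6 applies to the positive class with $\bar s=\infty$. The eigenvalues of its block of $K_\infty$ are therefore at least $c\sqrt n$.

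The remaining residual satisfies $r_n'=-K_{nn}r_n$ and stays negative. So the gates of negative neurons at $x_n$ never close. Using $|a_j|\ge\xi_j/2$ and the law of large numbers,
$$
K_{nn}\ge\frac1{4p}\sum_{j\in J_-}B_{jn}\xi_j^2\ge c.
$$
For $j\in J_-$, conservation gives $a_j^2\le\xi_j^2+\omega_{jn}^2$. Also
$$\frac1p\sum_{j\in J_-}\omega_{jn}^2\le\frac1p\sum_{j\in J_-}|a_j|\omega_{jn}=|f(x_n)|\le1.$$
Hence $K_{nn}\le C$. The loss tends to zero and is eventually dominated by $r_n^2$, which proves (ii).

For (i), Lemmas 4.4(c) and 4.6 show that, in both runs, $K_\infty/\sqrt{n/2}$ is a sum of two matrices. The first is diagonal with positive, bounded entries, all but at most one of which equal $1+o(1)$. The second is positive semidefinite with trace $O(1)$. The eigenvalues $\kappa_i$ of the sum are thus positive and bounded, with $\sum_i|\kappa_i-1|=o(n)$. The entropy of their normalization is
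$$\log\sum_i\kappa_i-\frac{\sum_i\kappa_i\log\kappa_i}{\sum_i\kappa_i}=\log n+o(1).\qquad∎$$

### B.7 Proof of Corollary 5.2

Part (i) follows from Theorem 4.8(ii) and Lemma 4.4(c). For (ii), it suffices to show that $\min_{i\in I_\sigma}\rho_i\to\rho(\gamma)$ in probability for each nonempty class.

Let $q=|J_\sigma|=(\gamma/2+o(1))\log n$. We have $\mathbb E[\xi_j^2\|\zeta_j\|_2]\le\mathbb E\xi^2\sqrt{n/d}\to0$. By (7), uniformly in $i$,
$$
\rho_i=1-\frac{X_i}{\mathbb E\xi^2}+o(1),\qquad X_i=\frac1q\sum_{j\in J_\sigma}\xi_j^2(1-2B_{ji}).
$$

Realize the $(\sigma_j,\xi_j)$ as one infinite i.i.d. sequence and condition on it. The $X_i$ are then i.i.d. By the strong law of large numbers,
$$q^{-1}\log\mathbb Ee^{tqX_i}\to\Lambda(t)=\mathbb E\log\cosh(t\xi^2).$$
The function $\Lambda$ is finite and differentiable, and $\Lambda'$ increases strictly from $0$ to $\mathbb E\xi^2$ on $[0,\infty)$. So $\Lambda^*$ increases continuously and strictly from $0$ to $\log2$ on $[0,\mathbb E\xi^2)$.

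By the Gärtner–Ellis theorem, $\Pr(X_i\ge x)=n^{-\gamma\Lambda^*(x)/2+o(1)}$ for $0<x<\mathbb E\xi^2$. The maximum of $\Theta(n)$ independent copies therefore converges to the root of $\Lambda^*(x)=2/\gamma$. This root equals $\inf_{t>0}(2/\gamma+\Lambda(t))/t$. It decreases strictly from $\mathbb E\xi^2$ to $0$ as $\gamma$ runs over $(2/\log2,\infty)$. ∎
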